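# Optimal Partially Distribution-Free Learning of Regular Languages from Positive Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular language can be learned from positive samples, with no over-generalisation, when the samples come from a probabilistic deterministic automaton with $\mu$-distinguishable states. For $n$ states and $k$ letters the known sample bound is quadratic in $nk$. We give a polynomial time algorithm that needs $O(nk\log(nk/\delta)/(\epsilon\mu^2))$ samples and is not told $n$. We prove that, under mild conditions on the parameters, this is optimal up to an absolute constant.

We then ask only that states with different residual languages be separated, and only in variational distance. Learning remains possible, and at fixed confidence the optimal number of samples is $\Theta(n^2k^2\log n/(\epsilon\mu^2))$. Under the noisy parity assumption this larger class cannot be learned in polynomial time.

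## 1 Introduction

Finite automata are a basic tool of language processing, and the data from which they must be inferred usually consist of well-formed strings alone. No such string can refute a hypothesis that is too large. It is therefore natural to ask for a learner that accepts nothing outside the target language and still covers almost all of the data.

Clark and Thollard (2004a) showed that such a learner exists when the data come from a probabilistic deterministic finite automaton (PDFA) whose support is the target. Suppose the PDFA has $n$ states, $k$ letters and distinguishability $\mu$. With probability $1-\delta$ their algorithm returns a subset of the target that omits probability less than $\epsilon$, after drawing

$$O\!\left(\frac{n^2k^2}{\epsilon\mu^2}\log\frac{nk}{\mu\delta}\right) \tag{1}$$

samples. We know of no later bound for this problem that is linear in $nk$.

We improve their theorem in two directions. First, we reduce (1) by a factor of at least order $nk$, still in polynomial time. We also show that the new bound is optimal in all five parameters, including the logarithm. Secondly, we show that a sample no larger than (1) suffices under a much weaker assumption, in which $\mu$ can be exponentially larger. The second learner is not efficient, but its sample bound too has a matching lower bound.

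Section 2 relates the framework to earlier work, and Section 3 fixes notation. Section 4 states the theorems and defines the efficient algorithm, which is analysed in Section 5 and shown to be optimal in Section 6. Section 7 treats the weaker assumption. We end by examining the limitations of the results.

## 2 Appropriateness

The demand for one-sided error goes back to Valiant (1984). Its distribution-free theory was developed by Natarajan (1987) and Kivinen (1995); see Hanneke et al. (2026) and Ben-David et al. (2026) for recent work. For regular languages the distribution must be tied to the target, since otherwise the learner cannot tell whether an unseen string has been deleted from the language. Kalavasis et al. (2026) take the uniform distribution on the target, but their main goal is approximate sampling, which allows some false positives.

Most work on PDFAs concerns learning the distribution itself, either in Kullback–Leibler divergence (Ron et al., 1995; Clark and Thollard, 2004b) or in variational distance (Palmer and Goldberg, 2007). Guttman et al. (2005) introduced distinguishability in the $L_2$ norm, which we use.

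The algorithms closest to ours are the stream learners of Balle et al. (2014); see also Baumgartner and Verwer (2026). Like Balle et al., we let candidate states accumulate evidence over time. Our saving comes from counting the strings that the hypothesis rejects over the whole run, and stopping on the basis of that count. This style of accounting is borrowed from mistake-bounded and "knows what it knows" learning (Littlestone, 1989; Li et al., 2008).

The standard negative results for PDFAs restrict the learner. Kearns et al. (1994) use noisy parities to exclude efficient algorithms. Balle et al. (2013) show that nearly $1/\mu$ queries are needed by algorithms confined to a certain kind of statistical query. Our sample lower bounds apply to every one-sided learner.

Distinguishability itself is a questionable assumption when the object is the language. It constrains pairs of states that accept the same strings, and it overlooks differences that are spread over many strings. For example, the uniform distribution on binary strings of length $t$ and even parity has $2t$ states, whose suffix distributions have pairwise disjoint supports. Yet two of these states are at $L_\infty$ distance only $2^{2-t}$. The notion of separation defined below avoids both defects.

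## 3 Preliminaries

The alphabet $\Sigma$ has $k$ letters, $\lambda$ is the empty string, and $\zeta\notin\Sigma$ is an end marker. We write $u^{-1}L=\{s:us\in L\}$. Deterministic finite automata (DFAs) may have undefined transitions. The parameters $\mu,\epsilon,\delta$ lie in $(0,1)$.

A PDFA $A$ has states $Q$, a start state $q_0$, a transition function $\tau$, and for each state $q$ a distribution $\gamma_q$ on $\Sigma\cup\{\zeta\}$. In state $q$ it draws a symbol $\sigma$ from $\gamma_q$. It stops if $\sigma=\zeta$, and otherwise emits $\sigma$ and moves to $\tau(q,\sigma)$. We require that from every state it eventually stops.

The *suffix distribution* $P_q$ is the law of the string emitted from $q$, and $L_q$ is its support. We put $P_A=P_{q_0}$ and $L(A)=L_{q_0}$.

For a distribution $D$ with $D(u\Sigma^*)>0$, put $D_u(s)=D(us)/D(u\Sigma^*)$. The empirical distribution of a multiset $S$ is $\hat S$. Besides the $L_\infty$ and $L_2$ distances we use the variational distance, the Hellinger distance and the affinity:

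$$V(P,P')=\tfrac12\|P-P'\|_1,\qquad h(P,P')=\|\sqrt P-\sqrt{P'}\|_2,\qquad F(P,P')=\sum_s\sqrt{P(s)P'(s)}.$$

We have $L_\infty\le L_2$, $L_\infty\le V$, $h^2=2-2F$ and $V^2\le1-F^2$. Moreover $h^2$ is at most the Kullback–Leibler divergence. If $P'$ has likelihood ratio $Y$ with respect to $P$, the Cauchy–Schwarz inequality gives

$$V(P,P')\le\tfrac12\sqrt{\mathbb E_PY^2-1}. \tag{2}$$

We consider three assumptions.

- A PDFA is **$\mu$-distinguishable** if $L_\infty(P_q,P_{q'})>\mu$ whenever $q\ne q'$.
- A PDFA is **$\mu$-separated** if $V(P_q,P_{q'})>\mu$ whenever $L_q\ne L_{q'}$.
- A distribution $D$ is **$(n,\mu)$-clustered** if its support is accepted by a DFA with at most $n$ states, each carrying a distribution $P_q$, such that $L_2(P_q,P_{q'})>\mu$ for $q\ne q'$, and $L_2(D_u,P_{\tau(q_0,u)})\le\mu/8$ whenever $D(u\Sigma^*)>0$.

The first is the assumption of Clark and Thollard. A $\mu$-distinguishable PDFA with at most $n$ states is $\mu$-separated, and its distribution is $(n,\mu)$-clustered.

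Let $D$ have support $L$. A learner **succeeds with $N$ samples** on $D$ if, with probability at least $1-\delta$, it stops after at most $N$ independent draws and returns a language $K$ with

$$K\subseteq L\qquad\text{and}\qquad D(L-K)<\epsilon.$$

## 4 Algorithm

The first two theorems concern the original problem.

**Theorem 1** *Given only $\mu,\epsilon,\delta$, the algorithm OnePassDFA succeeds with*

$$O\!\left(\frac{nk}{\epsilon\mu^2}\log\frac{2nk}{\delta}\right)$$

*samples on every $(n,\mu)$-clustered distribution, and hence on every $\mu$-distinguishable PDFA with at most $n$ states. It returns a DFA. Its running time is polynomial in the number and total length of the strings drawn.*

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, let $\epsilon,\mu\le c$, let $e^{-nk}\le\delta\le c$, and let $n\ge C\log(1/\mu)$. If a learner succeeds with $N$ samples on every $\mu$-distinguishable PDFA with at most $n$ states, then*

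$$N\ge c\,\frac{nk}{\epsilon\mu^2}\log\frac{nk}{\delta}.$$

The next two concern separated automata. They match whenever $\delta\ge n^{-k}$.

**Theorem 3** *There is an algorithm which, given $n,\mu,\epsilon,\delta$, returns a DFA with at most $n$ states and succeeds with*

$$O\!\left(\frac{n^2k}{\epsilon\mu^2}\Big(k\log 2n+\log\frac1\delta\Big)\right)$$

*samples on every $\mu$-separated PDFA with at most $n$ states.*

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, let $\epsilon,\delta,\mu\le c$, and let $n\ge C\log(k/\mu)$. If a learner succeeds with $N$ samples on every $\mu$-separated PDFA with at most $n$ states, then*

$$N\ge c\,\frac{n^2k^2\log n}{\epsilon\mu^2}.$$

In both lower bounds the learner may know all the parameters, use randomness and unlimited computation, and return any language.

OnePassDFA maintains a DFA $H$, which initially has no states and accepts nothing. Each state has an attached multiset of strings. A *candidate* is a pair $(v,\sigma)$ such that no arc labelled $\sigma$ leaves the state $v$. While $H$ has no states there is a single root candidate. Candidates also hold multisets, and they are numbered $1,2,\dots$ in the order in which they first receive a string. Candidate $j$ has the threshold

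$$m_j=\left\lceil\frac{256}{\mu^2}\ln\frac{8j^2}{\delta}\right\rceil .$$

Strings are drawn one at a time. A string $s$ is a *miss* if the current $H$ rejects it. It is processed as follows.

1. If $H$ has no states, add $s$ to the multiset of the root candidate.
2. If $s=u\sigma s'$, where $u$ leads to a state $v$ and $(v,\sigma)$ is a candidate, add $s'$ to the multiset of that candidate.
3. Otherwise $s$ leads to a state, which is marked as accepting.

The *removed prefix* is $\lambda$ in the first case and $u\sigma$ in the second.

Candidate $j$ is *decided* as soon as its multiset $S$ has $m_j$ elements. If some state has a multiset $S'$ with $L_2(\hat S,\hat S')\le\mu/2$, the missing arc is directed to such a state. Otherwise it is directed to a new, non-accepting state, to which $S$ is attached. The root candidate simply becomes the start state. All other candidates keep their multisets.

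Let $M_t$ be the number of misses among the first $t$ strings. The algorithm returns $H$ at the first $t$ for which

$$\epsilon t\ge2\big(M_t+\ln(2/\delta)\big). \tag{3}$$

## 5 Proof

The proof of Theorem 1 relies on a dimension-free concentration inequality.

**Lemma 1** (Pinelis, 1994, Theorem 3.5) *Let $d_1,\dots,d_m$ be martingale differences in a separable Hilbert space, with $\|d_i\|\le b$. Then $\Pr[\|\sum_i d_i\|\ge x]\le2\exp(-x^2/(2mb^2))$.*

Let $H_t$ be the hypothesis after $t$ strings, and put $\mathrm{err}_t=D(L-L(H_t))$. Arcs and accepting marks are never removed, so $\mathrm{err}_t$ is non-increasing.

**Definition 1 (Good run)** *A run is good if both of the following hold.*

*(a) Whenever a candidate $j$ is decided, with multiset $S$ and removed prefixes $u_1,\dots,u_{m_j}$, we have $L_2\big(\hat S,\frac1{m_j}\sum_iD_{u_i}\big)<\mu/8$.*

*(b) For every $t$, $\sum_{i<t}\mathrm{err}_i<2(M_t+\ln(2/\delta))$.*

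### 5.1 Approximately Correct

Fix the DFA and the distributions $P_q$ that witness clustering. We claim that throughout a good run there is an injective map $\Phi$ from the states of $H$ to those of this DFA which preserves the start state, the arcs and the accepting marks of $H$, and satisfies

$$L_2(\hat S_v,P_{\Phi(v)})<\mu/4$$

for the multiset $S_v$ of every state $v$.

The claim is vacuous at the start. A state is marked only when a string of $L$ leads to it, so marking preserves the claim.

Now suppose that a candidate with multiset $S$ is decided. In the witnessing DFA all its removed prefixes lead to one state $q$. This is $q_0$ for the root candidate and $\tau(\Phi(v),\sigma)$ for $(v,\sigma)$. Condition (a) and clustering give $L_2(\hat S,P_q)<\mu/4$. Hence, for a state $v'$ of $H$,

$$L_2(\hat S,\hat S_{v'})<\mu/2\ \text{ if }\Phi(v')=q,\qquad L_2(\hat S,\hat S_{v'})>\mu/2\ \text{ otherwise.}$$

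So the arc goes to the representative of $q$ if there is one. If there is none, a new state is created, and we map it to $q$. This proves the claim, and with it $L(H_t)\subseteq L$.

When the algorithm stops, (b) and (3) give $t\cdot\mathrm{err}_t\le\sum_{i<t}\mathrm{err}_i<\epsilon t$. The error is therefore below $\epsilon$.

### 5.2 Probably Correct

Reveal each sample letter by letter. The candidate that receives a suffix, and the number of that candidate, are determined by the earlier samples and the removed prefix $u$. Given this information, the suffix has distribution $D_u$.

Fix $j$. If candidate $j$ receives an $i$th suffix $s_i$, with removed prefix $u_i$, put $d_i=\mathbf 1_{s_i}-D_{u_i}\in\ell^2(\Sigma^*)$. Otherwise put $d_i=0$. These are martingale differences, and $\|d_i\|^2\le2$. By Lemma 1, condition (a) fails for candidate $j$ with probability at most

$$2\exp(-m_j\mu^2/256)\le\delta/(4j^2).$$

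The sum over $j$ is less than $\delta/2$.

Given the past, string $t+1$ is a miss with probability $\mathrm{err}_t$. A Bernoulli variable $X$ with mean $p$ satisfies $\mathbb E e^{-X}\le e^{-p/2}$. Thus $\exp(\frac12\sum_{i<t}\mathrm{err}_i-M_t)$ is a non-negative supermartingale starting at 1. By the maximal inequality, it ever reaches $2/\delta$ with probability at most $\delta/2$. This bounds the probability that (b) fails, so the run is good with probability at least $1-\delta$.

### 5.3 Polynomial complexity

A good run has at most $n$ states and $nk+1$ candidates. Every miss either marks a previously unmarked state or adds a string to an undecided candidate. Therefore

$$M_t\le M:=n+(nk+1)\,m_{nk+1},$$

and (3) holds by time $\lceil2(M+\ln(2/\delta))/\epsilon\rceil$. This is the stated sample bound.

In any run, each string is traced once and triggers at most one decision. A decision compares one multiset with those already attached to states. The running time is therefore polynomial, and Theorem 1 follows. ∎

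## 6 Optimality

To prove Theorem 2 we build an automaton with about $nk$ rarely used arcs. Any of them may be redirected to a trap, which resembles the usual destination but lacks one string. We compare the resulting distributions by the second moment method for mixtures (Ingster and Suslina, 2003). Throughout, $c$ is sufficiently small and $C$ is sufficiently large.

### 6.1 The automata

Fix two letters $\mathtt a,\mathtt b$. Put $r=\lfloor n/6\rfloor$ and $R=r(k-1)\ge nk/24$.

A *fan* is a line of $r$ states, none of which can stop. Its $i$th state emits $\mathtt a$ with probability $(2r-i)/(2r-i+1)$ and moves to the next state. From the last state this arc leaves the fan, and we call it the *end*. The other letters share the remaining probability equally, and their arcs are the *exits*.

Let $u_1,\dots,u_R$ list the exit words $\mathtt a^{i-1}\sigma$, where $1\le i\le r$ and $\sigma\ne\mathtt a$. From the first state, each exit is taken with probability $1/(2R)$. From the $i$th state, the end is taken with probability $r/(2r-i+1)\ge1/2$.

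The *frame* consists of a start state, a first fan, and a state $z$ that always stops. The start state stops with probability $1/4$. It emits $\mathtt a$ and enters the fan with probability $96\epsilon$, and otherwise it emits $\mathtt b$ and moves to $z$. The end of the fan also leads to $z$. Each prefix $\mathtt au_j$ thus has probability

$$\pi=48\epsilon/R.$$

Put $\ell=\lceil2\log_2(1/\mu)\rceil$ and $p_i=(i+2)^{-2}$. Let $\mathcal X$ be the set of strings $w u_d\mathtt b$ with $w\in\{\mathtt a,\mathtt b\}^\ell$ and $1\le d\le R$. For $x=wu_d\mathtt b\in\mathcal X$ we add the following states to the frame.

- States $o$ and $o'$ stop with probabilities $1/2$ and $3/4$ respectively. Otherwise they emit $\mathtt b$ and move to $z$.
- For $1\le i\le\ell$, state $g_i$ stops with probability $p_i$. It emits each of $\mathtt a,\mathtt b$ with probability $(1-p_i)/2$ and moves to $g_{i+1}$.
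- State $g_{\ell+1}$ begins a second fan, whose end and exits all lead to $o$.
- For $1\le i\le\ell$, state $g'_i$ stops with probability $p_i+2\mu$. It emits $w_i$ with probability $(1-p_i)/2$ and moves to $g'_{i+1}$. With the remaining probability it emits the other letter of $\{\mathtt a,\mathtt b\}$ and moves to $g_{i+1}$.
- State $g'_{\ell+1}$ begins a third fan. Its end leads to $o'$, exit $d$ leads to $z$, and its other exits lead to $o$.

For $T\subseteq\{1,\dots,R\}$, the automaton $A_T$ sends exit $j$ of the first fan to $g'_1$ if $j\in T$, and to $g_1$ otherwise. It has at most $3r+2\ell+4\le n$ states. The distribution of $A_\emptyset$ does not depend on $x$.

**Each $A_T$ is $\mu$-distinguishable.** For small $\mu$ we have $p_i-p_{i+1}\ge(\ell+3)^{-3}>4\mu$ for all $i\le\ell$. The states outside the fans stop with probabilities $1,\frac34,\frac12,\frac14,p_i$ and $p_i+2\mu$. These differ from one another, and from zero, by more than $\mu$. This handles every pair except pairs of fan states.

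The only string of $\mathtt a^*$ generated by the $i$th state of a fan is $\mathtt a^{r+1-i}$. Its probability is $r/(2r-i+1)$ times $1$, $\frac12$ or $\frac34$, according to the fan. Hence any two fan states are at $L_\infty$ distance at least $1/8$.

**The trap is close to the usual destination.** Write $G=P_{g_1}$ and $G'=P_{g_1'}$. The support of $G'$ is that of $G$ with $x$ removed. All strings of $\mathcal X$ are equally likely under $G$, and $\prod_i(1-p_i)\ge2/3$. Therefore

$$G(\mathcal X)\ge1/6,\qquad G(x)\le\mu^2/(4R). \tag{4}$$

The ratio $G'/G$ takes the following values.

- On the string $w_1\cdots w_{i-1}$, for $i\le\ell$, it is $1+2\mu/p_i$.
- On strings that first differ from $w$ at position $i$, it is $1-4\mu/(1-p_i)$.
- On $w\mathtt a^r$, $w\mathtt a^r\mathtt b$, $wu_d$ and $x$, it is $\frac32,\frac12,2$ and $0$ respectively.
- Elsewhere it is 1.

In particular the ratio is at least $1/2$ except at $x$. The prefix $w_1\cdots w_{i-1}$ has probability at most $2^{1-i}$, so

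$$\chi^2:=\mathbb E_G(G'/G-1)^2\le\mu^2\sum_{i\ge1}2^{1-i}\big(4(i+2)^2+9\big)+2^{-\ell}\le163\mu^2. \tag{5}$$

### 6.2 Proof of Theorem 2

We give the learner exactly $N$ samples, and take its output $K$ to be empty if it asks for more. By *the data* we mean these samples together with its random bits. Let $\Pr_0$ be the law of the data under $A_\emptyset$, and put

$$\kappa=163\mu^2\pi N.$$

It suffices to show that $\kappa\ge\frac1{74}\ln(R/\delta)$. Since $\ln(R/\delta)\le R+nk\le25R$, we may assume that $\kappa\le R$.

**Choosing the missing string.** Under $A_\emptyset$ the strings $\mathtt au_jx$, over all $j$ and all $x\in\mathcal X$, are equally likely. By (4) their total probability is at least $8\epsilon$. The expected fraction of them omitted by $K$ is therefore at most $1/8+\delta\le1/6$.

Fix an $x$ for which the expected fraction over $j$ is at most $1/6$, and use it to define the automata $A_T$. Put

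$$J=\{j:\mathtt au_jx\in K\}.$$

Markov's inequality gives $\Pr_0[|J|<R/2]\le1/3$. Under $A_T$ the learner fails whenever $J\cap T\ne\emptyset$.

**Most exits have not been ruled out as traps.** Fix $j$. Let $Y_t=G'(s)/G(s)$ if the $t$th sample is $\mathtt au_js$, and let $Y_t=1$ otherwise. Put $\Lambda_j=\prod_tY_t$. The likelihood ratio of the data under $A_T$ with respect to $\Pr_0$ is $\prod_{j\in T}\Lambda_j$.

Under $\Pr_0$ the variables $Y_t-1$ are independent and centred, and by (5) their variances sum to at most $\kappa$. Using (4), Chebyshev's inequality and Markov's inequality in turn,

$$\Pr\nolimits_0[\Lambda_j=0]\le\frac{N\pi\mu^2}{4R}\le\frac1{64},$$

$$\Pr\nolimits_0\Big[\sum_t(Y_t-1)<-8\sqrt\kappa\Big]\le\frac1{64},\qquad \Pr\nolimits_0\Big[\sum_t(Y_t-1)^2>32\kappa\Big]\le\frac1{32}.$$

For $y\ge1/2$ we have $\ln y\ge(y-1)-(y-1)^2$. Also $8\sqrt\kappa\le4+4\kappa$. So $\Lambda_j\ge e^{-4-36\kappa}$ except with probability $1/16$. The probability that this fails for more than $R/4$ indices $j$ is at most $1/4$. Consequently the event

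$$E=\Big\{\sum_{j\in J}\Lambda_j\ge\frac R4\,e^{-4-36\kappa}\Big\}$$

has $\Pr_0[E]\ge1-\frac13-\frac14=\frac5{12}$.

**Hiding many traps.** Put each $j$ in $T$ independently with probability $\rho=e^{-\kappa/2}/(4\sqrt R)$, and then draw the data from $A_T$. Write $\Pr$ for this joint law. Let $T'$ be an independent copy of $T$. Different exits affect disjoint sets of strings, so under $\Pr_0$ the likelihood ratio of this mixture has second moment

$$\mathbb E_{T,T'}\big(1+|T\cap T'|\,\pi\chi^2\big)^N\le\mathbb E\,e^{\kappa|T\cap T'|}\le\exp(R\rho^2e^\kappa)=e^{1/16}.$$

By (2), the two laws of the data are within $1/6$ in variational distance. Thus $\Pr[E]\ge1/4$, and

$$\Pr[E\text{ and }J\cap T=\emptyset]\ge1/4-\delta\ge1/5.$$

**Adding one more trap.** Fix the data, and hence $J$, and take $j\in J$. The map $T\mapsto T\cup\{j\}$ is a bijection from the sets disjoint from $J$ to the sets that meet $J$ exactly in $j$. It multiplies the joint density of $T$ and the data by $\rho\Lambda_j/(1-\rho)$. Therefore

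$$\delta\ge\Pr[|J\cap T|=1]=\frac{\rho}{1-\rho}\,\mathbb E\Big[\mathbf 1_{J\cap T=\emptyset}\sum_{j\in J}\Lambda_j\Big]\ge\frac{\sqrt R}{80}\,e^{-4-37\kappa}.$$

For $\delta\le e^{-18}$ this gives $37\kappa\ge\ln(\sqrt R/\delta)-9\ge\frac12\ln(R/\delta)$, as required. ∎

## 7 Separation

The argument of Section 5 does not extend to separated automata. If two states with the same language are merged, their successors yield a mixture of suffix distributions. Such a mixture may resemble a state with a different language. We therefore approximate the whole distribution first, and afterwards remove the parts of the approximation that are unsafe.

### 7.1 Learning by pruning

The approximation comes from the following lemma, which is proved in the appendix. It assumes neither separation nor any bound on string length.

**Lemma 2** *There is an algorithm which, given $n$ and $2N$ samples from a PDFA $A$ with at most $n$ states, returns a PDFA $B$ with at most $n$ states and rational probabilities such that, with probability at least $1-\delta$,*

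$$h^2(P_A,P_B)=O\big(n(k\log 2n+\log(1/\delta))/N\big).$$

Regard stopping at a state as a transition labelled $\zeta$, and put $\theta=\epsilon/(4n(k+1))$. To *prune* $B$, keep only those transitions that a string drawn from $P_B$ uses with probability greater than $\theta$. The surviving $\zeta$-transitions mark the accepting states of a DFA $H$. The required probabilities are found by solving linear equations.

**Lemma 3** *Let $A$ be $\mu$-separated. Let $B$ be any PDFA with at most $n$ states such that $\eta:=h^2(P_A,P_B)\le\theta\mu^2/5$. Then the pruned automaton satisfies $L(H)\subseteq L(A)$ and $P_A(L(A)-L(H))<\epsilon$.*

*Proof.* Write $L=L(A)$. Consider prefixes $u$ with $P_B(u\Sigma^*)>0$. Call such a prefix *faithful* if

$$P_A(u\Sigma^*)>0\quad\text{and}\quad V\big((P_A)_u,(P_B)_u\big)\le\mu/2.$$

Suppose that two faithful prefixes lead to the same state $p$ of $B$. The states they reach in $A$ are within $\mu$ of each other, so by separation they have the same language. We may thus define $K_p=u^{-1}L$, for any faithful $u$ leading to $p$.

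Now let $u$ be unfaithful, and put $x=P_A(u\Sigma^*)$ and $y=P_B(u\Sigma^*)$. If $x>0$, let $F$ be the affinity of the two suffix distributions. Then

$$\sum_{s\in u\Sigma^*}\big(\sqrt{P_A(s)}-\sqrt{P_B(s)}\big)^2=(\sqrt x-F\sqrt y)^2+y(1-F^2)\ge y\mu^2/4.$$

If $x=0$ the sum equals $y$, and the same bound holds.

The minimal unfaithful prefixes have disjoint sets of extensions. Summing over them shows that a string from $P_B$ has an unfaithful prefix with probability at most $4\eta/\mu^2$. Also $P_B(\Sigma^*-L)\le\eta$. These two probabilities total at most $\theta$. Hence every surviving transition is used by some string of $L\cap L(B)$ all of whose prefixes are faithful.

If $p\xrightarrow{\sigma}p'$ survives, such a string supplies faithful prefixes $u$ and $u\sigma$ leading to $p$ and $p'$. Thus $K_{p'}=\sigma^{-1}K_p$. If the $\zeta$-transition at $p$ survives, it supplies a faithful $u\in L$ leading to $p$, so $\lambda\in K_p$. If any transition survives, then $\lambda$ is faithful, and the start state has $K_p=L$.

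By induction along its path, a string $s$ accepted by $H$ at $p$ satisfies $s^{-1}L=K_p\ni\lambda$. So $s\in L$.

Finally, let $U=\Sigma^*-L(H)$. At most $n(k+1)$ transitions were removed, so $P_B(U)\le\epsilon/4$. The triangle inequality in $\ell^2(U)$ gives $\sqrt{P_A(U)}\le\sqrt\epsilon/2+\sqrt\eta<\sqrt\epsilon$. ∎

Theorem 3 follows by choosing $N$ in Lemma 2 so that its bound is at most $\epsilon\mu^2/(20n(k+1))$, and then pruning.

### 7.2 A masked trap

For the lower bound we hide the trap behind an unknown sign. Let $\mu\le1/10$ and $\beta=5\mu$. Let $I=\Sigma_1\cdots\Sigma_d$ be a product of non-empty subsets of $\Sigma$. Take a function $f:I\to\{\pm1\}$ and a word $w\in\{\mathtt a,\mathtt b\}^\ell$, where $\ell\ge1$ is now arbitrary.

Let $G$ be uniform on the strings $x\,s\,y\,\mathtt b$ with $x\in I$, $s\in\{\mathtt a,\mathtt b\}^\ell$ and $y\in\{\mathtt a,\mathtt b\}$. We read $y=\mathtt a$ as $+1$ and $y=\mathtt b$ as $-1$. For $s\ne w$, let $i(s)$ be the first position at which $s$ differs from $w$. Define

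$$G_{f,w}=(1+y\Delta)\,G,\qquad \Delta=\begin{cases}\beta(-1)^{i(s)}f(x)&\text{if }s\ne w,\\ 1&\text{if }s=w.\end{cases}$$

The strings missing from the support of $G_{f,w}$ are those of the form $xw\mathtt{bb}$.

**Lemma 4** *Suppose that $f$ is computed by a layered deterministic automaton with $m$ states. Then some $\mu$-separated PDFA with at most $m+d+5\ell+3$ states has both $G$ and $G_{f,w}$ among its suffix distributions.*

*Proof.* A line of $d+\ell+3$ states generates $G$. To generate $G_{f,w}$, emit $x$ uniformly while computing $f(x)$, and then emit $s$ uniformly. Four states per letter of $s$ suffice. Two record $f(x)$ while $s$ still agrees with $w$, and two record $\Delta=\pm\beta$ once it does not. Then emit $y$ with probability $(1+y\Delta)/2$, and join the line for the final $\mathtt b$.

States in different layers generate strings of different lengths, so their distance is 1. Call a state *open* if it is off the line and no disagreement with $w$ has yet occurred. Within a layer, the open states share one support and the other states share another. We need only compare an open state with a non-open state of the same layer.

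From the non-open state, $y$ has a constant bias $\Delta'\in\{0,\pm\beta\}$. From both states the letters before $y$ are uniform. Their distance is therefore $\frac12\mathbb E|\Delta-\Delta'|$. There are three cases.

- If $\Delta'=0$, the distance is at least $\beta/2$.
- If $\Delta'=\pm\beta$ and at least two letters of $s$ remain, then $\Delta=-\Delta'$ with probability at least $1/4$. The distance is at least $\beta/4$.
- If at most one letter of $s$ remains, then $\Delta=1$ with probability at least $1/2$. The distance is at least $(1-\beta)/4$.

All three bounds exceed $\mu$. ∎

### 7.3 Proof of Theorem 4

**The sign.** We use the classical table construction for finite languages (see Champarnaud and Pin, 1989). Let $W=2^t$ be the largest power of two not exceeding $n/48$. Put $v=\lfloor\log_2t\rfloor$ and

$$X=\{\mathtt a,\mathtt b\}^t\,\Sigma\,\{\mathtt a,\mathtt b\}^v,\qquad |X|\ge Wkt/2=\Omega(nk\log n).$$

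Every function $\varphi:X\to\{\pm1\}$ has a layered automaton with at most $4W$ states. A tree with fewer than $2W$ states reads the first $t$ letters. After the next letter it is enough to remember the function of the letters that remain. This takes at most $\sum_{i=0}^v2^{2^i}\le2W$ states.

Take $I=XX$ and $f(x_1x_2)=\varphi_1(x_1)\varphi_2(x_2)$. This needs at most $12W\le n/4$ states, with one table for $\varphi_1$ and two for $\pm\varphi_2$. Put $\ell=\lceil\log_2(|X|/\beta^2)\rceil$.

**The automata.** Attach the automaton of Lemma 4 to the frame of Section 6.1, taking $z$ to be the last state of the line. In the null automaton every exit leads to $G$. In $A_{j,w,f}$, exit $j$ leads to $G_{f,w}$ instead. The number of states is at most $n/6+n/4+O(\log(nk/\mu))\le n$.

These automata are $\mu$-separated. The start state stops with probability $1/4$, and every other state stops with probability 0 or 1. The $i$th fan state generates $\mathtt a^{r+1-i}$ with probability at least $1/2$, and no other state generates that string. Lemma 4 covers the remaining pairs.

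**The forced error.** Under the null automaton the sets $\mathtt au_jIw\mathtt{bb}$, indexed by $(j,w)$, are disjoint and equally likely. Their total probability is $24\epsilon$. So there is a pair $(j,w)$ whose set meets the output with probability at least $1-1/24-\delta\ge11/12$. Fix this pair. Meeting its set is a failure under every $A_{j,w,f}$.

Suppose that $N\pi\beta^2\le|X|/4$. Choose $\varphi_1,\varphi_2$ independently and uniformly, and draw the data from $A_{j,w,f}$. With respect to the null, the likelihood ratio of this mixture has second moment

$$\mathbb E\Big(1+\pi\big(2^{-\ell}+(1-2^{-\ell})\beta^2\xi_1\xi_2\big)\Big)^N\le e^{1/4}\,\mathbb E\,e^{\nu\xi_1\xi_2},$$

where $\nu=N\pi(1-2^{-\ell})\beta^2\le|X|/4$. Here $\xi_i$ is the correlation of $\varphi_i$ with an independent copy. Thus $\xi_1,\xi_2$ are independent averages of $|X|$ uniform signs, and $\mathbb E e^{u\xi_i}\le e^{u^2/(2|X|)}$ for all real $u$. With $Z$ an independent standard normal variable,

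$$\mathbb E e^{\nu\xi_1\xi_2}\le\mathbb E e^{\nu^2\xi_1^2/(2|X|)}=\mathbb E e^{\nu Z\xi_1/\sqrt{|X|}}\le\mathbb E e^{\nu^2Z^2/(2|X|^2)}\le(15/16)^{-1/2}.$$

The second moment is therefore below 2. By (2), the mixture is within $1/2$ of the null. The learner then fails on the mixture with probability at least $5/12>\delta$, a contradiction. Hence

$$N>\frac{|X|}{4\pi\beta^2}=\Omega\!\left(\frac{n^2k^2\log n}{\epsilon\mu^2}\right).\qquad∎$$

### 7.4 Computation

The same trap lets us adapt the parity argument of Kearns et al. (1994). The *noisy parity assumption* concerns polynomially many pairs $(x,y)$, with $x$ uniform in $\{\mathtt a,\mathtt b\}^t$. In one case $y$ is a fixed random parity of $x$, flipped independently with probability $1/4$. In the other, $y$ is an independent uniform sign. The assumption is that no polynomial time algorithm distinguishes these cases with constant advantage.

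**Proposition 1** *Under this assumption, no polynomial time learner that returns a DFA succeeds on all $\frac1{10}$-separated binary PDFAs, even for $\epsilon=\delta=\frac1{10}$.*

*Proof.* Take $I=\{\mathtt a,\mathtt b\}^t$, $\ell=t$ and $\beta=1/2$, and choose $w$ uniformly. Turn each pair $(x,y)$ into a string $xsy'\mathtt b$, where $s$ is uniform and $y'=(-1)^{i(s)}y$. If $s=w$, put $y'=y$. Run the learner within its time bound, and test whether its output accepts $xw\mathtt{bb}$ for a fresh uniform $x$.

If the labels are uniform, the strings have law $G$ and are independent of $w$. The test then accepts with probability at least $(1-\delta)(1-2\epsilon)=0.72$.

If the labels come from a parity $f$, the law of each string is within $2^{-t}$ of $G_{f,w}$. By Lemma 4, this distribution is generated by a $\frac1{10}$-separated PDFA with $O(t)$ states. The test then accepts with probability at most $0.1+o(1)$. ∎

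## 8 Discussion

Theorems 1 and 2 determine the sample complexity of the problem of Clark and Thollard up to an absolute constant, over the stated range. Each factor has a cause. There are about $nk$ arcs, each may be used with probability only about $\epsilon/(nk)$, and about $\mu^{-2}\log(nk/\delta)$ observations are needed before an arc can be trusted. Under separation alone, a trap can be masked by a function with about $nk\log n$ free bits, and each arc needs correspondingly more observations.

The upper bounds also ease the two weaknesses that Clark and Thollard identified in their result. In Theorem 1, $n$ counts clusters of suffix distributions, so the generator itself may have far more states, or infinitely many. In Theorem 3, the distinguishability may be arbitrarily small, provided that differences of language are visible in variational distance.

Several limitations remain. The number of clusters can still exceed the size of the minimal automaton for the language. The algorithm of Theorem 3 enumerates transition functions and so takes exponential time; by Proposition 1, polynomial time is unlikely to be achievable. We have not shown that its dependence on $\delta$ is optimal when $\delta<n^{-k}$, and we have not optimised any constants.

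Finally, the lower bounds require $n$ to be at least logarithmic in $1/\mu$. Some condition linking the two is necessary. For fixed $n$ and $k$ there are finitely many possible languages. Intersecting those that contain the sample then succeeds with a sample size independent of $\mu$.

## Appendix

**Proof of Lemma 2.** We form one candidate PDFA for each total transition function on the states $\{1,\dots,n\}$, with start state 1. Trace the first $N$ strings, each followed by $\zeta$, and give each state the relative frequencies of the symbols read there. Unvisited states stop at once. This yields at most $n^{nk}$ candidates.

We show that one candidate is close to $A$, and then use the other $N$ strings to select a close one. Complete the transition function of $A$ arbitrarily, adding unreachable states if necessary. Let $B^*$ be the corresponding candidate, with symbol distributions $\hat\gamma_q$.

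**Estimating each state.** Let $a_q$ be the probability that a string from $A$ visits $q$. Let $v_q<\infty$ be the expected number of visits. Put $\Gamma=\ln(3n/\delta)$, and call $q$ *rare* if $a_q<16\Gamma/N$.

Fix a state $q$ that is not rare. Given one visit, the number of visits in a string is geometric with mean $g=v_q/a_q$. It is at least $g/2$ with probability

$$(1-1/g)^{\lceil g/2\rceil-1}\ge1/2.$$

By the Chernoff bound, at least $Na_q/4$ strings make that many visits, except with probability $e^{-Na_q/16}\le e^{-\Gamma}$. In that case $q$ is visited at least $t_0=\lceil Nv_q/8\rceil$ times in all.

We may suppose that the successive symbols emitted at $q$ are read from an infinite independent sequence with law $\gamma_q$. Let $\gamma^{(t)}$ be the empirical distribution of its first $t$ terms. Agrawal (2020) proves that, on $k+1$ symbols and for $0\le s<t$,

$$\mathbb E\exp\big(s\,\mathrm{KL}(\gamma^{(t)}\|\gamma_q)\big)\le(1-s/t)^{-k}.$$

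To handle the random number of visits we follow Manole and Ramdas (2023). The sequence $\gamma^{(t)}$ is a reverse martingale, and $h^2(\cdot,\gamma_q)$ is convex. Hence $\exp(\frac{t_0}2h^2(\gamma^{(t)},\gamma_q))$ is a reverse submartingale. Doob's maximal inequality and $h^2\le\mathrm{KL}$ give

$$\Pr\Big[\sup_{t\ge t_0}h^2(\gamma^{(t)},\gamma_q)>2(k+\Gamma)/t_0\Big]\le2^ke^{-k-\Gamma}\le e^{-\Gamma}.$$

Write $h_q=h(\hat\gamma_q,\gamma_q)$. By a union bound over the states, with probability at least $1-2\delta/3$,

$$Z:=\sum_{q\text{ not rare}}v_qh_q^2\le16n(k+\Gamma)/N. \tag{6}$$

The probability $a$ that a string visits some rare state is at most $16n\Gamma/N$.

**From states to strings.** We need a form of subadditivity for the Hellinger distance (compare Jayram, 2009; Foster et al., 2024), which we prove directly.

Fix $B^*$ and generate a fresh string from $A$. Let $Y_t$ be the product of $\sqrt{\hat\gamma_q(\sigma)/\gamma_q(\sigma)}$ over its first $t$ transitions, counting the final one. If the current state is $q$, then

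$$\mathbb E[Y_{t+1}\mid\text{past}]=Y_t(1-h_q^2/2),\qquad\mathbb E[Y_{t+1}^2\mid\text{past}]\le Y_t^2.$$

Let $T$ be the first time at which $Y_t>2$, or the current state is rare, or the string has ended. This time is almost surely finite. The stopped process has second moments at most 1, so it is uniformly integrable. Summing its expected decrements gives $1-\mathbb EY_T\le Z$. Since $\mathbb EY_T^2\le1$, it follows that $\mathbb E(Y_T-1)^2\le2Z$.

For $y\ge2$ we have $y\le2(y-1)^2$. The event $Y_T>2$ thus contributes at most $4Z$ to $\mathbb EY_T$. Stopping at a rare state with $Y_T\le2$ contributes at most $2a$. In the remaining case a string $s$ has been completed, and $Y_T=\sqrt{P_{B^*}(s)/P_A(s)}$. Therefore $F(P_A,P_{B^*})\ge1-5Z-2a$. When (6) holds,

$$x^2:=h^2(P_A,P_{B^*})\le10Z+4a\le224\,n(k+\Gamma)/N. \tag{7}$$

**Selecting a candidate.** We use the $\rho$-estimator of Baraud and Birgé (2018), and include its analysis for a finite family. For candidates $B,B'$ put

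$$\psi_{B,B'}=\frac{\sqrt{P_{B'}}-\sqrt{P_B}}{\sqrt{P_{B'}}+\sqrt{P_B}}\in[-1,1],$$

with $0/0=0$. Let $\bar\psi_{B,B'}$ be its average over the second $N$ strings. We return a candidate $\hat B$ that minimises $\max_{B'}\bar\psi_{B,B'}$. This involves finitely many comparisons of algebraic numbers.

Fix $B'$, and put $y=h(P_A,P_{B'})$ and $\psi=\psi_{B^*,B'}$. Let $p,u,v$ be the unit vectors $\sqrt{P_A},\sqrt{P_{B^*}},\sqrt{P_{B'}}$, and let $m=(u+v)/2$. Then

$$m\psi=(v-u)/2,\qquad\sum m^2\psi=0,\qquad\|p-m\|\le(x+y)/2.$$

Expanding $p^2=m^2+2m(p-m)+(p-m)^2$ gives

$$\mathbb E\psi=\langle v-u,p\rangle+\sum(p-m)^2\psi\le\frac{x^2-y^2}2+\frac{(x+y)^2}4\le\frac54x^2-\frac18y^2.$$

Also $\|p\psi\|\le\|v-u\|/2+\|p-m\|\le x+y$, so $\mathbb E\psi^2\le2x^2+2y^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E e^{\psi/32}\le\exp\big((42x^2-2y^2)/1024\big).$$

Put $\Xi=2x^2+32\ln(3n^{nk}/\delta)/N$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every candidate $B'$ satisfies

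$$\bar\psi_{B^*,B'}\le\Xi-h^2(P_A,P_{B'})/16.$$

By antisymmetry and the choice of $\hat B$,

$$h^2(P_A,P_{\hat B})/16-\Xi\le\bar\psi_{\hat B,B^*}\le\max_{B'}\bar\psi_{B^*,B'}\le\Xi.$$

Thus $h^2(P_A,P_{\hat B})\le32\,\Xi$. Together with (7), this proves the lemma. ∎
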